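\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\mH}{\boldsymbol{\mathsf{H}}}
\newcommand{\mP}{\boldsymbol{\mathsf{P}}}
\newcommand{\mO}{\boldsymbol{\mathsf{O}}}
\newcommand{\mI}{\boldsymbol{\mathsf{I}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Vol}{\mathrm{Vol}}
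\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\CW}{\bar{C}_{\mathsf{W}}}

\title{The Uniform Input Achieves the Capacity of Convex-Constrained Gaussian MIMO Channels to Within 0.531 Bit per Real Transmit Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how much rate is lost on a real Gaussian multiple-input multiple-output channel if the transmitter ignores the channel matrix and draws its symbols uniformly from the input space. For every convex body in $\R^n$ as input space and every channel matrix, the loss relative to the capacity is shown to be at most $n/\eu$ nats, or $0.531$ bit per transmit dimension. For matrices of rank at most $r\le n/\eu$ it is at most $r\log(n/r)$. If the input space is an $\ell_1$ ball, no channel-independent input improves on these guarantees by more than $\frac12\log r+2$ nats, where $r$ is the largest rank allowed. Hence the constant $1/\eu$ is optimal. The upper bounds extend to log-concave maximum-entropy inputs under convex average constraints. For per-antenna amplitude constraints, the worst-case loss of the uniform input is at most $0.5$ bit per antenna and, for large $n$, at least $0.383$ bit per antenna. The proofs rest on a reduction of the worst-case loss, over all matrices and signal-to-noise ratios, to a noiseless comparison between volumes and entropies of projections.
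\end{abstract}

\section{Introduction}\label{sec:intro}
Under an average sum power constraint, the capacity of a multiple-input multiple-output (MIMO) channel is attained by waterfilling \cite{telatar}, and a transmitter that does not know the channel can fall back on a white Gaussian input at a small cost. Under a constraint on the \emph{support} of the input, the picture is far less complete. The optimal input changes with the channel gain already in the scalar case \cite{smith}, and most work has therefore concentrated on bounds. McKellips \cite{mckellips} obtained a simple duality bound for an interval, which was refined and carried over to balls in \cite{tkb}.

Dytso, Goldenbaum, Shamai, and Poor \cite{dgsp,dgps} considered arbitrary convex input spaces. For an invertible $n\times n$ channel matrix, they bounded the gap between the capacity and a rate achieved by the \emph{uniform} input in terms of a packing efficiency \cite[Th.~8]{dgsp}. This bound is small when the noiseless output region is nearly a ball, but it grows without limit with the condition number of the matrix. Building on \cite{jog}, the authors of \cite{favano} used intrinsic volumes to derive a sphere packing bound, whose gap to the uniform input vanishes at high signal-to-noise ratio (SNR) for each fixed invertible matrix. Intrinsic volumes also give the minimax regret of the Gaussian location model \cite{mourtada}, which is another upper bound on the capacity. With more transmit than receive antennas, however, it is the noiseless output that should be uniform at high SNR (see \cite{li} for optical channels), and the uniform input in general does not have this property.

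The robustness of a fixed input has been studied in its own right. Zamir and Erez \cite{ze} showed that a white Gaussian input loses at most half a bit per dimension for any additive noise, and at most $1/(2\eu)$ nat, or about $0.265$ bit, for colored Gaussian noise. MIMO versions are given in \cite{pz}, and multiplicative guarantees in \cite{sf} for uniform inputs to discrete channels and in \cite{gkm} for Gaussian inputs. Applied to a convex input space, the argument of \cite{ze} shows that the uniform input loses at most one bit per transmit dimension (see Remark~\ref{rem:ze}). We know of no better bound in the literature that is free of the channel matrix.

In this work, we ask for the true price of using the uniform input, and whether a cleverer channel-independent input could be guaranteed to pay less. For Gaussian noise, the price in the worst case over convex input spaces and channel matrices is $1/\eu$ nat per transmit dimension, exactly twice the constant for a sum power constraint. No other rule for choosing the input has a smaller constant.

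\subsection{Contributions and Paper Outline}
Section~\ref{sec:problem} defines the worst-case loss of an input. In Section~\ref{sec:bounds}, we bound the capacity from above and the rate of a given input from below by two sums over projections that can be compared term by term. This yields Theorem~\ref{thm:reduction}: for an input of finite variance and entropy, the worst-case loss over matrices of rank at most $r$ equals a noiseless quantity to within $\log(r+1)$.

Section~\ref{sec:convex} contains the main results. Theorem~\ref{thm:uniform} gives the bounds $n/\eu$ and, for $r\le n/\eu$, $r\log(n/r)$ for the uniform input on any convex body in $\R^n$. Theorem~\ref{thm:cost} extends them to log-concave maximum-entropy inputs. Theorem~\ref{thm:converse} shows that under $\ell_1$ constraints every input suffers this loss, up to a term logarithmic in $r$.

Section~\ref{sec:box} treats per-antenna amplitude constraints. There the loss of the uniform input is at most $0.5n$ bits, and a product of pulse-amplitude modulation (PAM) constellations is within $1.14n$ bits of the capacity for every channel matrix. For constellations of the same size, a gap of $1.64n$ bits was obtained for diagonal matrices in \cite[Th.~9]{dgsp}. Open questions are collected in Section~\ref{sec:conclusion}.

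\subsection{Notation}
We write $\x$ for a vector, $\X$ for a random vector, and $\mH$ for a matrix. The Euclidean norm is $\|\x\|$, and $\|\x\|_1\coloneqq\sum_i|x_i|$. For $\cT\subseteq[n]\coloneqq\{1,\dots,n\}$, the subvector with indices in $\cT$ is $\x_\cT$. Logarithms are natural, and rates are in nats unless bits are named. We use the conventions $h(\X_\varnothing)=0$ and $0\log(1/0)=0$, and the volume of $\R^0$ is one.

A \emph{convex body} is a compact convex set with nonempty interior. Let $\kappa_k\coloneqq\pi^{k/2}/\Gamma(\frac k2+1)$. Let $\mO$ be a Haar-distributed $r\times r$ orthogonal matrix and $\mO_k$ its first $k$ rows. The \emph{intrinsic volumes} of a convex body $\cK\subset\R^r$ are given by Kubota's formula
\begin{equation}
V_k(\cK)=c_{r,k}\,\E\bigl[\Vol(\mO_k\cK)\bigr]\;,\qquad c_{r,k}\coloneqq\binom rk\frac{\kappa_r}{\kappa_k\kappa_{r-k}}\;,\qquad 0\le k\le r\;.
\label{eq:kubota}
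\end{equation}
They are continuous in the Hausdorff metric and unchanged by isometric embeddings. If $\cK$ is a polytope, then
\begin{equation}
V_k(\cK)=\sum_{\cF:\dim\cF=k}\Vol_k(\cF)\,(2\pi)^{-\frac{r-k}2}\int_{\mathcal N_\cF}\eu^{-\frac{\|\mathbf w\|^2}2}\du\mathbf w\;,
\label{eq:faces}
\end{equation}
where $\cF$ runs over faces, $\mathcal N_\cF$ is the $(r-k)$-dimensional normal cone of $\cF$, and the integral is one for $\cF=\cK$. These facts can be found in \cite{schneider}.

\section{Problem Statement}\label{sec:problem}
A transmitter with $n$ real antennas communicates over the channel
\begin{equation*}
\Y=\mH\X+\Z\;,
\end{equation*}
where $\mH\in\R^{n_r\times n}$ is known to the receiver. Throughout, $\Z$ is a standard Gaussian vector of the appropriate dimension, independent of everything else. A complex antenna counts as two real ones. For a convex body $\cX\subset\R^n$, the rate of an input and the capacity are
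\begin{equation*}
R(\X,\mH)\coloneqq I(\X;\mH\X+\Z)\;,\qquad C(\cX,\mH)\coloneqq\max_{F_\X:\X\in\cX}R(\X,\mH)\;.
\end{equation*}
For $1\le r\le n$, we define the \emph{worst-case loss} of $\X$ as
\begin{equation}
L_r(\cX,\X)\coloneqq\sup_{\mH:\,\mathrm{rank}(\mH)\le r}\bigl(C(\cX,\mH)-R(\X,\mH)\bigr)\;.
\label{eq:loss}
\end{equation}
Neither $n_r$ nor the scale of $\mH$ is restricted, so \eqref{eq:loss} covers all SNRs. The loss does not change if one invertible linear map is applied to both $\cX$ and $\X$. The component of $\Y$ orthogonal to the range of $\mH$ is independent noise, so we may always assume that $n_r=\mathrm{rank}(\mH)$.

Our answers are expressed through the function
\begin{equation}
G(m,r)\coloneqq\max_{0\le t\le r}t\log\frac mt=
\begin{cases}
r\log\frac mr\;,& r\le m/\eu\;,\\
m/\eu\;,& r>m/\eu\;,
\end{cases}
\label{eq:G}
\end{equation}
which is continuous in $m>0$ and satisfies $G(Nm,Nr)=NG(m,r)$.

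\begin{remark}\label{rem:ze}
Let $\U$ be uniform on $\cX$ and independent of $\X\in\cX$. The argument of \cite{ze} gives
\begin{align*}
R(\X,\mH)-R(\U,\mH)&\le h(\mH\X+\mH\U+\Z)-h(\mH\U+\Z)\\
&\le I(\X;\X+\U)\le n\log2\;,
\end{align*}
by data processing and because $\X+\U\in2\cX$. This is the one-bit bound mentioned in Section~\ref{sec:intro}.
\end{remark}

We call a random vector \emph{regular} if it has a density, a finite second moment, and a finite differential entropy. If $\X$ is regular and $\mP$ has full row rank, then $\mP\X$ is regular, as one sees by completing $\mP$ to an invertible matrix and using the subadditivity of entropy. We will also use that
\begin{equation}
\E\bigl[\|\V_j-\V\|^2\bigr]\to0\quad\Longrightarrow\quad\limsup_{j\to\infty}h(\V_j)\le h(\V)
\label{eq:usc}
\end{equation}
for regular vectors. This follows from the lower semicontinuity of the relative entropy with respect to a Gaussian law.

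\section{Upper and Lower Bounds in Terms of Projections}\label{sec:bounds}

\subsection{Upper Bound on the Capacity}
Our first tool is the duality argument of \cite{mckellips,tkb}, carried out on each face of a polytope. For a box and a diagonal matrix it reduces to the box bound in \cite[Th.~2]{dgsp}. With $2\pi$ in place of $2\pi\eu$ it follows from \cite[Th.~1.1]{mourtada}. The factor $\eu$ is essential below, so we give a proof.

\begin{lem}\emph{(McKellips-Type Bound)}\label{lem:wills}
For any convex body $\cX\subset\R^n$ and any $\mH$ of rank $r$,
\begin{equation*}
C(\cX,\mH)\le\CW(\cX,\mH)\coloneqq\log\sum_{k=0}^r\frac{V_k(\mH\cX)}{(2\pi\eu)^{k/2}}\;.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $n_r=r\ge1$. The body $\mH\cX$ can be approximated from outside by polytopes. By the continuity of the $V_k$, it suffices to bound $h(\V+\Z)-h(\Z)$ for $\V$ taking values in a full-dimensional polytope $\cK\subset\R^r$.

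Let $\Pi(\y)$ be the point of $\cK$ nearest to $\y$, and let $\xi(\y)\coloneqq\y-\Pi(\y)$. The sets $\mathrm{relint}(\cF)+\mathcal N_\cF$, with $\cF$ a nonempty face, partition $\R^r$. On the set belonging to $\cF$, put $\nu(\y)\coloneqq r-\dim\cF$. On this set $\xi$ is, up to a constant, the orthogonal projection onto the span of $\mathcal N_\cF$. Hence $\mathrm{div}\,\xi=\nu$ almost everywhere. Define the density
\begin{equation*}
q(\y)\coloneqq\frac1M\exp\left(\frac{\nu(\y)-\|\xi(\y)\|^2}2\right)\;,\qquad M=\sum_{k=0}^rV_k(\cK)(2\pi\eu)^{\frac{r-k}2}\;,
\end{equation*}
where the value of $M$ is obtained by integrating over each set of the partition and using \eqref{eq:faces}.

For $\mathbf v\in\cK$ and $\Y=\mathbf v+\Z$, we have
\begin{equation*}
\E\bigl[\|\xi(\Y)\|^2\bigr]\stackrel{a)}{\le}\E\bigl[\langle\xi(\Y),\Z\rangle\bigr]\stackrel{b)}{=}\E[\nu(\Y)]\;.
\end{equation*}
Here, $a)$ holds because $\langle\xi(\y),\mathbf v-\Pi(\y)\rangle\le0$ by convexity, and $b)$ is Gaussian integration by parts for the Lipschitz map $\xi$, as in \cite{mw}. Therefore $\E[-\log q(\mathbf v+\Z)]\le\log M$ for all $\mathbf v\in\cK$, which implies $h(\V+\Z)\le\log M$. Subtracting $h(\Z)=\frac r2\log(2\pi\eu)$ gives the claim.
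\end{IEEEproof}

\subsection{Lower Bound on the Rate of a Given Input}
The entropy power inequality (EPI), as used in \cite[Th.~3]{dgsp}, involves only the full-dimensional entropy of $\mH\X$. A single weak direction can therefore make it useless. The next bound keeps a term for every subset of coordinates. For a Gaussian vector with covariance $\boldsymbol{\mathsf K}$ it holds with equality, being the expansion of $\det(\mI+\boldsymbol{\mathsf K})$ in principal minors. Other refinements of the EPI that involve marginals appear in \cite{fgr}.

\begin{lem}\emph{(Principal-Minor EPI)}\label{lem:minor}
For any regular $\V\in\R^r$,
\begin{equation*}
\eu^{2I(\V;\V+\Z)}\ge\sum_{\cT\subseteq[r]}\frac{\eu^{2h(\V_\cT)}}{(2\pi\eu)^{|\cT|}}\;.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $\Y=\V+\Z$. For $0\le j\le r$ and $\cT\subseteq[j]$, put
\begin{equation*}
F_j(\cT)\coloneqq\frac{\eu^{2h(\V_\cT,Y_{j+1},\dots,Y_r)}}{(2\pi\eu)^{|\cT|+r-j}}\;.
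\end{equation*}
All these entropies are finite because $\V$ is regular. Fix $j\ge1$ and $\cT\subseteq[j-1]$, and let $\W\coloneqq(\V_\cT,Y_{j+1},\dots,Y_r)$. The noise $Z_j$ is independent of $(\V,\W)$, so the scalar conditional EPI \cite{bergmans} gives
\begin{equation*}
\eu^{2h(Y_j|\W)}\ge\eu^{2h(\V_{\{j\}}|\W)}+2\pi\eu\;.
\end{equation*}
After multiplication by $\eu^{2h(\W)}(2\pi\eu)^{-(|\cT|+r-j+1)}$, this reads
\begin{equation*}
F_{j-1}(\cT)\ge F_j(\cT\cup\{j\})+F_j(\cT)\;.
\end{equation*}
Thus $\sum_{\cT\subseteq[j]}F_j(\cT)$ is nonincreasing in $j$. Its values at $j=0$ and $j=r$ are the two sides of the claim.
\end{IEEEproof}

\subsection{Reduction to Noiseless Projections}
For a convex body $\cX\subset\R^n$ and a regular $\X\in\R^n$, define the \emph{projection deficit}
\begin{equation*}
D_r(\cX,\X)\coloneqq\max_{0\le k\le r}\;\sup_{\mP\in\R^{k\times n}:\,\mathrm{rank}(\mP)=k}\bigl(\log\Vol(\mP\cX)-h(\mP\X)\bigr)\;,
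\end{equation*}
where the term $k=0$ is zero. Multiplying $\mP$ from the left by an invertible matrix leaves the difference unchanged, so $\mP$ may be taken to have orthonormal rows. For $\X\in\cX$, the difference is the relative entropy between $\mP\X$ and the uniform law on $\mP\cX$. The following theorem does not require $\X\in\cX$, a freedom that we use in Section~\ref{sec:cost}.

\begin{theorem}\emph{(Reduction Theorem)}\label{thm:reduction}
Let $\cX\subset\R^n$ be a convex body, $\X\in\R^n$ regular, and $1\le r\le n$. Then,
\begin{equation}
D_r(\cX,\X)\le L_r(\cX,\X)\le D_r(\cX,\X)+\log(r+1)\;.
\label{eq:reduction}
\end{equation}
Moreover, every $\mH$ of rank at most $r$ satisfies
\begin{equation}
\CW(\cX,\mH)-R(\X,\mH)\le D_r(\cX,\X)+\log(r+1)\;.
\label{eq:reductionW}
\end{equation}
\end{theorem}
\begin{IEEEproof}
We start with \eqref{eq:reductionW}. The case $\mH=\mathbf 0$ is trivial and the right-hand side is nondecreasing in $r$, so we may assume $n_r=\mathrm{rank}(\mH)=r$. With $\mO$ as in \eqref{eq:kubota}, let
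\begin{equation*}
\eta_k\coloneqq(2\pi\eu)^{-k/2}\,\eu^{h(\mO_k\mH\X)}\;,
\end{equation*}
where the entropy is evaluated for fixed $\mO$. By \eqref{eq:usc}, this is a measurable function of $\mO$. Rotating the signal does not change the rate, and any $k$ rows of $\mO$ have the law of $\mO_k$. Applying Lemma~\ref{lem:minor} to $\mO\mH\X$ and averaging over $\mO$ therefore yields
\begin{equation}
\eu^{2R(\X,\mH)}\ge\sum_{k=0}^r\binom rk\E[\eta_k^2]\;.
\label{eq:averaged}
\end{equation}

Next, we compare the weights in \eqref{eq:kubota} and \eqref{eq:averaged}. The Wallis integrals
\begin{equation*}
w_j\coloneqq\frac2\pi\int_0^{\pi/2}\sin^j\theta\du\theta=\frac{j!\,\kappa_j^2}{(2\pi)^j}
\end{equation*}
decrease in $j$, and $w_j\ge1/(j+1)$ because $\sin\theta\ge2\theta/\pi$. Hence
\begin{equation}
c_{r,k}^2\binom rk^{-1}=\frac{w_r}{w_kw_{r-k}}\le\frac1{w_k}\le r+1\;.
\label{eq:wallis}
\end{equation}
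Writing $D\coloneqq D_r(\cX,\X)$, we obtain
\begin{align*}
\eu^{\CW(\cX,\mH)}&\stackrel{a)}{=}\sum_{k=0}^rc_{r,k}\frac{\E[\Vol(\mO_k\mH\cX)]}{(2\pi\eu)^{k/2}}\\
&\stackrel{b)}{\le}\eu^D\sum_{k=0}^rc_{r,k}\,\E[\eta_k]\\
&\stackrel{c)}{\le}\eu^D\left(\sum_{k=0}^rc_{r,k}^2\binom rk^{-1}\right)^{\frac12}\left(\sum_{k=0}^r\binom rk\E[\eta_k^2]\right)^{\frac12}\\
&\stackrel{d)}{\le}(r+1)\,\eu^{D+R(\X,\mH)}\;.
\end{align*}
Here, $a)$ is \eqref{eq:kubota}, $b)$ is the definition of $D$ with $\mP=\mO_k\mH$, $c)$ is the Cauchy--Schwarz inequality, and $d)$ uses \eqref{eq:averaged} and \eqref{eq:wallis}. This proves \eqref{eq:reductionW} and, by Lemma~\ref{lem:wills}, the upper bound in \eqref{eq:reduction}.

For the lower bound, $\mH=\mathbf 0$ shows that $L_r\ge0$. Let $\mP\in\R^{k\times n}$ have rank $k$, with $1\le k\le r$, and let $s>0$. Draw a point uniformly from $\mP\cX$ and transmit its preimage of least norm in $\cX$. Since noise does not decrease entropy,
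\begin{equation}
C(\cX,s\mP)\ge k\log s+\log\Vol(\mP\cX)-h(\Z)\;.
\label{eq:volumeLB}
\end{equation}
On the other hand, $R(\X,s\mP)=k\log s+h(\mP\X+\Z/s)-h(\Z)$. Subtracting, letting $s\to\infty$, and using \eqref{eq:usc} gives $L_r(\cX,\X)\ge\log\Vol(\mP\cX)-h(\mP\X)$.
\end{IEEEproof}

\section{Arbitrary Convex Constraints}\label{sec:convex}

\subsection{Gap to the Capacity}
It remains to bound the projection deficit. For the uniform input, the section--projection inequality of Rogers and Shephard \cite{rs} bounds the $k$-th term by $\log\binom nk$, which leads back to one bit per antenna. That inequality controls the maximum of the projected density. Working with its entropy gives a smaller bound, which we prove for all log-concave densities. Such densities decay at least exponentially, and the associated random vectors are regular.

\begin{lem}\emph{(Entropy of a Projection)}\label{lem:shadow}
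Let $\U\in\R^n$ have a log-concave density $f$, and let $\delta\ge0$. Let $\cK\subset\R^n$ be a convex body on which $-\log f\le h(\U)+\delta$. Then, for every $\mP\in\R^{k\times n}$ of rank $k\ge1$,
\begin{equation*}
\log\Vol(\mP\cK)-h(\mP\U)\le k\log\frac{n+\delta}k\;.
\end{equation*}
In particular, $D_r(\cK,\U)\le G(n+\delta,r)$.
\end{lem}
\begin{IEEEproof}
An invertible linear change of variables shifts $-\log f$ and $h(\U)$ by the same constant. We may thus assume that $\mP(\y,\z)=\y$ for $(\y,\z)\in\R^k\times\R^{n-k}$. Let $\V\coloneqq\mP\U$, with density $g(\y)\coloneqq\int f(\y,\z)\du\z$. If $k=n$, the integrals over $\z$ are omitted. Put $\tau\coloneqq(n+\delta)/k\ge1$, take $0<\lambda<1/\tau$, and let $\mu\coloneqq\tau\lambda$.

For $\y'\in\mP\cK$, choose $\z'$ with $(\y',\z')\in\cK$. A substitution and the log-concavity of $f$ give, for all $\y\in\R^k$,
\begin{align}
g\bigl((1-\lambda)\y+\lambda\y'\bigr)&=(1-\lambda)^{n-k}\int f\bigl((1-\lambda)(\y,\z)+\lambda(\y',\z')\bigr)\du\z\notag\\
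&\ge(1-\lambda)^{n-k}\,\eu^{-\lambda(h(\U)+\delta)}\int f(\y,\z)^{1-\lambda}\du\z\eqqcolon\psi(\y)\;.
\label{eq:psi}
\end{align}
Where $g(\y)>0$, the last integral equals $g(\y)\,\E[f(\U)^{-\lambda}\,|\,\V=\y]$. By Jensen's inequality,
\begin{equation}
\E[\log\psi(\V)]\ge(n-k)\log(1-\lambda)-\lambda\delta-h(\V)\;.
\label{eq:Epsi}
\end{equation}

The Pr\'ekopa--Leindler inequality \cite{schneider} states that nonnegative measurable functions with $g((1-\mu)\mathbf u+\mu\mathbf v)\ge f_0(\mathbf u)^{1-\mu}f_1(\mathbf v)^\mu$ for all $\mathbf u,\mathbf v$ satisfy $\int g\ge(\int f_0)^{1-\mu}(\int f_1)^\mu$. By \eqref{eq:psi}, its hypothesis holds for
\begin{equation*}
f_0(\mathbf u)\coloneqq\psi\left(\frac{1-\mu}{1-\lambda}\,\mathbf u\right)^{\frac1{1-\mu}}\;,\qquad f_1(\mathbf v)\coloneqq\mathbf 1\{\tau\mathbf v\in\mP\cK\}\;.
\end{equation*}
With $B\coloneqq\log\Vol(\mP\cK)-k\log\tau$, it follows that
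\begin{align*}
0&\stackrel{a)}{\ge}(1-\mu)k\log\frac{1-\lambda}{1-\mu}+(1-\mu)\log\int\psi(\y)^{\frac1{1-\mu}}\du\y+\mu B\\
&\stackrel{b)}{\ge}(1-\mu)k\log\frac{1-\lambda}{1-\mu}+(1-\mu)h(\V)+\E[\log\psi(\V)]+\mu B\\
&\stackrel{c)}{\ge}(1-\mu)k\log\frac{1-\lambda}{1-\mu}+(n-k)\log(1-\lambda)-\lambda\delta+\mu\bigl(B-h(\V)\bigr)\;.
\end{align*}
Here, $a)$ is the Pr\'ekopa--Leindler inequality with $\int g=1$, $b)$ uses $\log\int\phi\ge h(\V)+\E[\log\phi(\V)]$ for $\phi\ge0$, and $c)$ is \eqref{eq:Epsi}. As $\lambda\to0$, the first three terms of the last line sum to
\begin{equation*}
\lambda\bigl(k(\tau-1)-(n-k)-\delta\bigr)+O(\lambda^2)=O(\lambda^2)\;,
\end{equation*}
by the choice of $\tau$. Dividing by $\mu=\tau\lambda$ and letting $\lambda\to0$ gives $B\le h(\V)$, as claimed.
\end{IEEEproof}

We can now prove the main result. The logarithmic term of Theorem~\ref{thm:reduction} is removed by the standard device of passing to Cartesian powers.

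\begin{theorem}\emph{(Gap of the Uniform Input)}\label{thm:uniform}
Let $\cX\subset\R^n$ be a convex body and let $\U$ be uniform on $\cX$. Then, for every $\mH$ of rank at most $r$, where $1\le r\le n$,
\begin{equation*}
C(\cX,\mH)-R(\U,\mH)\le G(n,r)\le\frac n\eu\ \text{nats}<0.531\,n\ \text{bits}\;.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $\U^N$ consist of $N$ independent copies of $\U$. It is uniform on the convex body $\cX^N\subset\R^{Nn}$. The block-diagonal matrix $\mH_N\coloneqq\mI_N\otimes\mH$ has rank at most $Nr$, and
\begin{align*}
N\bigl(C(\cX,\mH)-R(\U,\mH)\bigr)&\stackrel{a)}{\le}C(\cX^N,\mH_N)-R(\U^N,\mH_N)\\
&\stackrel{b)}{\le}D_{Nr}(\cX^N,\U^N)+\log(Nr+1)\\
&\stackrel{c)}{\le}NG(n,r)+\log(Nr+1)\;.
\end{align*}
Here, $a)$ follows by using product inputs, $b)$ from Theorem~\ref{thm:reduction}, and $c)$ from Lemma~\ref{lem:shadow} with $\delta=0$ and the homogeneity of \eqref{eq:G}. Divide by $N$ and let $N\to\infty$.
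\end{IEEEproof}

\subsection{Average Constraints}\label{sec:cost}
Suppose that the input must lie in a closed convex set $\mathcal S$ and satisfy $\E[c_j(\X)]\le\beta_j$ for finitely many convex costs $c_j:\R^n\to[0,\infty)$. The counterpart of the uniform input is the maximum-entropy input. Assume that it has the usual form: it is a feasible $\U$ with density $f\propto\exp(-\sum_j\lambda_jc_j)$ on $\mathcal S$, where $\lambda_j\ge0$ and $\E[c_j(\U)]=\beta_j$ whenever $\lambda_j>0$. Then $f$ is log-concave, and every feasible $\X$ satisfies $\E[-\log f(\X)]\le h(\U)$. This setting includes joint peak and average power constraints as well as optical intensity constraints.

\begin{theorem}\emph{(Gap of the Maximum-Entropy Input)}\label{thm:cost}
Let $\U\in\R^n$ have an upper semicontinuous log-concave density $f$, and let $\X$ be any random vector with $\E[-\log f(\X)]\le h(\U)$. Then, for every $\mH$ of rank at most $r$, where $1\le r\le n$,
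\begin{equation*}
R(\X,\mH)-R(\U,\mH)\le G(n,r)\;.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $c\coloneqq-\log f$, fix $\varepsilon>0$, and define
\begin{equation*}
\cK_N\coloneqq\Bigl\{(\x_1,\dots,\x_N)\in\R^{Nn}:\sum_{i=1}^Nc(\x_i)\le N\bigl(h(\U)+\varepsilon\bigr)\Bigr\}\;.
\end{equation*}
This set is convex and compact, because $c$ is convex, is lower semicontinuous, and grows at least linearly. Since $\E[c(\U)]=h(\U)$, there is an interior point of $\{c<\infty\}$ at which $c\le h(\U)$. As $c$ is continuous there, $\cK_N$ has nonempty interior. Theorem~\ref{thm:reduction} and Lemma~\ref{lem:shadow}, applied to $\cK_N$ and $\U^N$ with $\delta=N\varepsilon$, give
\begin{equation*}
C(\cK_N,\mH_N)\le NR(\U,\mH)+NG(n+\varepsilon,r)+\log(Nr+1)\;.
\end{equation*}

Now, $\E[c(\X)]<h(\U)+\varepsilon$. By the coding theorem for memoryless channels with an input cost \cite[Ch.~7]{gallager}, every rate below $R(\X,\mH)$ is achieved with vanishing error probability by codes whose codewords all lie in $\cK_N$. Fano's inequality then implies
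\begin{equation*}
\liminf_{N\to\infty}\frac1NC(\cK_N,\mH_N)\ge R(\X,\mH)\;.
\end{equation*}
Hence $R(\X,\mH)\le R(\U,\mH)+G(n+\varepsilon,r)$, and we let $\varepsilon\to0$.
\end{IEEEproof}

\subsection{Optimality of the Gap}
The next result applies to all inputs, whether discrete or continuous.

\begin{theorem}\emph{(Converse)}\label{thm:converse}
Let $1\le r\le n$ and $A>0$.
\begin{itemize}
\item[(i)] If $\cX=\{\x\in\R^n:\|\x\|_1\le A\}$, then every $\X\in\cX$ satisfies
\begin{equation*}
L_r(\cX,\X)\ge G(n,r)-\tfrac12\log r-2\;.
\end{equation*}
\item[(ii)] Let $C_{\mathsf{avg}}(\mH)$ be the capacity under the constraint $\E[\|\X\|_1]\le A$. Then every $\X$ that meets this constraint satisfies
\begin{equation*}
\sup_{\mH:\,\mathrm{rank}(\mH)\le r}\bigl(C_{\mathsf{avg}}(\mH)-R(\X,\mH)\bigr)\ge
\begin{cases}
G(n,r)\;,&r\le n/\eu\;,\\
G(n,r)-1\;,&r>n/\eu\;.
\end{cases}
\end{equation*}
\end{itemize}
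\end{theorem}
\begin{IEEEproof}
By scaling, let $A=n$. Choose $k\coloneqq\min\{r,\lceil n/\eu\rceil\}$. If $r\le n/\eu$, then $k\log(n/k)=G(n,r)$. Otherwise $k\log(n/k)\ge G(n,r)-1$, because $t\log(n/t)$ has derivative at least $-1$ on $(0,n]$.

For a $k$-subset $\cT$ of $[n]$, let $\mP_\cT\x\coloneqq\x_\cT$. In both cases, the average of $\E[\|\X_\cT\|_1]$ over all such $\cT$ is at most $k$. For $s>0$,
\begin{align}
\binom nk^{-1}\sum_\cT R(\X,s\mP_\cT)&\stackrel{a)}{\le}\binom nk^{-1}\sum_\cT k\log\left(\frac{2\eu}k\,\E\bigl[\|s\X_\cT+\Z\|_1\bigr]\right)-h(\Z)\notag\\
&\stackrel{b)}{\le}k\log\bigl(2\eu(s+1)\bigr)-h(\Z)\;.
\label{eq:avgT}
\end{align}
Here, $a)$ holds because a product of Laplace laws maximizes entropy for a given mean $\ell_1$ norm, and $b)$ follows from Jensen's inequality and $\E[|Z_i|]\le1$. So for each $s$, some $\cT$ has a rate no larger than \eqref{eq:avgT}.

In case (i), \eqref{eq:volumeLB} gives $C(\cX,s\mP_\cT)\ge\log\bigl((2ns)^k/k!\bigr)-h(\Z)$ for every $\cT$. Letting $s\to\infty$ and using $k!\le\eu\,k^{k+1/2}\eu^{-k}$, we find
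\begin{equation*}
L_r(\cX,\X)\ge\log\frac{n^k}{\eu^kk!}\ge k\log\frac nk-\frac12\log k-1\;.
\end{equation*}

In case (ii), send independent Laplace symbols of mean absolute value $n/k$ on the antennas in $\cT$ and zero on the others. This gives $C_{\mathsf{avg}}(s\mP_\cT)\ge k\log(2\eu ns/k)-h(\Z)$. The difference between this bound and \eqref{eq:avgT} tends to $k\log(n/k)$ as $s\to\infty$.
\end{IEEEproof}

Theorems~\ref{thm:uniform} and \ref{thm:converse} together give
\begin{equation*}
\frac n\eu-\frac12\log n-2\le\sup_{\cX}\;\inf_{F_\X:\X\in\cX}L_n(\cX,\X)\le\frac n\eu\;,
\end{equation*}
where $\cX$ runs over the convex bodies in $\R^n$. Under the average $\ell_1$ constraint and for $r\le n/\eu$, there is no slack at all. By Theorems~\ref{thm:cost} and \ref{thm:converse}, the smallest possible worst-case loss is exactly $r\log(n/r)$, and independent Laplace symbols attain it.

\begin{remark}
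These results bound the value of channel knowledge at the transmitter. Let $\mH$ be drawn independently in each channel use and be known to the receiver, and let every input symbol lie in $\cX$. The ergodic capacity is $\E[C(\cX,\mH)]$ if the transmitter knows $\mH$, and $\sup_{F_\X}\E[R(\X,\mH)]$ if it does not. By Theorem~\ref{thm:uniform}, the first exceeds the second by at most $n/\eu$ for every fading law. Since \eqref{eq:avgT} is an average over $\cT$, the constant $1/\eu$ is optimal here as well.
\end{remark}

\section{Per-Antenna Amplitude Constraints}\label{sec:box}
For a specific input space, the projection deficit can be smaller than Lemma~\ref{lem:shadow} allows. Let $\Bx(\mathbf a)\coloneqq\prod_{i=1}^n[-A_i,A_i]$ with all $A_i>0$, and let $h_{\mathsf b}$ be the binary entropy function.

\begin{theorem}\emph{(Gap for a Box)}\label{thm:box}
Let $\U$ be uniform on $\Bx(\mathbf a)$ and $1\le r\le n$. Then,
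\begin{equation}
L_r\bigl(\Bx(\mathbf a),\U\bigr)\le\frac n2\,h_{\mathsf b}\Bigl(\min\Bigl\{\frac rn,\frac12\Bigr\}\Bigr)\le\frac n2\log2\;.
\label{eq:boxUB}
\end{equation}
Moreover,
\begin{equation}
L_n\bigl(\Bx(\mathbf a),\U\bigr)\ge\frac n2\log\Bigl(1+\frac6{\pi\eu}\Bigr)-\log(n+1)\;,
\label{eq:boxLB}
\end{equation}
where the coefficient of $n$ exceeds $0.383$ bit.
\end{theorem}
\begin{IEEEproof}
The loss does not depend on $\mathbf a$. For \eqref{eq:boxUB}, take $\cX=[-\frac12,\frac12]^n$, and let $\mP\in\R^{k\times n}$ have orthonormal rows. The volume of the zonotope $\mP\cX$ is the sum of the absolute values of the $k\times k$ minors of $\mP$. Their squares sum to one by the Cauchy--Binet formula, so $\Vol(\mP\cX)\le\binom nk^{1/2}$, a bound found in \cite{cf}.

The Zamir--Feder inequality \cite{zf} states that $h(\mP\U)$ does not increase when the independent entries of $\U$ are replaced by independent Gaussians of the same entropies. These entropies are zero, so $h(\mP\U)\ge0$. Therefore,
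\begin{equation*}
D_r(\cX,\U)\le\max_{k\le r}\frac12\log\binom nk\le\frac n2\,h_{\mathsf b}\Bigl(\min\Bigl\{\frac rn,\frac12\Bigr\}\Bigr)\;.
\end{equation*}
As $\cX^N$ is again a cube, this estimate can replace Lemma~\ref{lem:shadow} in the proof of Theorem~\ref{thm:uniform}, which gives \eqref{eq:boxUB}.

For \eqref{eq:boxLB}, let $x\coloneqq6/(\pi\eu)$ and $\cX=[-A,A]^n$ with $2A=x\sqrt{2\pi\eu}$. Then $V_k(\cX)=\binom nk(2A)^k$, and each entry of $\U$ has variance $A^2/3=x$. Hence
\begin{equation*}
\CW(\cX,\mI_n)=n\log(1+x)\;,\qquad R(\U,\mI_n)\le\frac n2\log(1+x)\;.
\end{equation*}
By \eqref{eq:reductionW}, $D_n(\cX,\U)\ge\frac n2\log(1+x)-\log(n+1)$. The lower bound in \eqref{eq:reduction} completes the proof.
\end{IEEEproof}

Finally, we pass to discrete inputs. The only channel knowledge needed is the norm of each column of $\mH$.

\begin{theorem}\emph{(Gap for PAM Inputs)}\label{thm:pam}
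Let $\mH$ be any matrix with columns $\mathbf h_1,\dots,\mathbf h_n$. Let $X_1,\dots,X_n$ be independent, with $X_i$ uniform on the midpoints of $N_i$ equal subintervals of $[-A_i,A_i]$. Then,
\begin{equation*}
C\bigl(\Bx(\mathbf a),\mH\bigr)-R(\X,\mH)\le\frac n2\log2+\frac12\sum_{i=1}^n\log\left(1+\frac{A_i^2\|\mathbf h_i\|^2}{3N_i^2}\right)\;.
\end{equation*}
For $N_i=\bigl\lfloor1+2A_i\|\mathbf h_i\|/\sqrt{2\pi\eu}\bigr\rfloor$, the right-hand side is at most $\frac n2\log(2+\frac{\pi\eu}3)$ nats, which is less than $1.14n$ bits.
\end{theorem}
\begin{IEEEproof}
Let $W_i$ be uniform on $[-A_i/N_i,A_i/N_i]$, with the $W_i$ independent of each other and of $\X$. Then $\U=\X+\W$ is uniform on $\Bx(\mathbf a)$. With $\Y=\mH\U+\Z$,
\begin{align*}
R(\U,\mH)&=I(\X;\Y)+I(\W;\Y|\X)\\
&\stackrel{a)}{\le}R(\X,\mH)+R(\W,\mH)\\
&\stackrel{b)}{\le}R(\X,\mH)+\frac12\sum_{i=1}^n\log\left(1+\frac{A_i^2\|\mathbf h_i\|^2}{3N_i^2}\right)\;.
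\end{align*}
Here, $a)$ follows from data processing. Step $b)$ combines Hadamard's inequality with the Gaussian bound $R(\W,\mH)\le\frac12\log\det(\mI_n+\boldsymbol{\mathsf K}^{1/2}\mH^T\mH\boldsymbol{\mathsf K}^{1/2})$, where $\boldsymbol{\mathsf K}$ is the diagonal covariance matrix of $\W$. The first claim now follows from \eqref{eq:boxUB}. For the stated $N_i$ we have $A_i^2\|\mathbf h_i\|^2/(3N_i^2)\le\pi\eu/6$, which gives the second.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
On a real Gaussian MIMO channel whose input space is a convex body, the uniform input is within $1/\eu$ nat per transmit dimension of the capacity. This constant cannot be lowered by any channel-independent choice of input. The proof shows that, up to a logarithmic term, the worst channel for a regular input is a projection observed at very high SNR.

Two constants remain undetermined. For a box, we have only located the worst-case loss per antenna of the uniform input between $0.383$ and $0.5$ bit for large $n$. By Theorem~\ref{thm:reduction}, closing this interval is a problem about projections of the cube. For arbitrary additive noise and arbitrary convex bodies, the best constant lies between $1/\eu$ and $\log2$ nats. Lemma~\ref{lem:wills} relies on Gaussian integration by parts, so a different upper bound on the capacity would be needed there.

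\begin{thebibliography}{99}
\bibitem{telatar} E.~Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, 1999.

\bibitem{smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, no.~3, 1971.

\bibitem{mckellips} A.~L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.

\bibitem{tkb} A.~Thangaraj, G.~Kramer, and G.~B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{dgsp} A.~Dytso, M.~Goldenbaum, S.~Shamai (Shitz), and H.~V. Poor, ``Upper and lower bounds on the capacity of amplitude-constrained MIMO channels,'' arXiv:1708.09517, 2017.

\bibitem{dgps} A.~Dytso, M.~Goldenbaum, H.~V. Poor, and S.~Shamai (Shitz), ``Amplitude constrained MIMO channels: Properties of optimal input distributions and bounds on the capacity,'' \emph{Entropy}, vol.~21, no.~2, Art.~200, 2019.

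\bibitem{jog} V.~Jog and V.~Anantharam, ``A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, 2016.

\bibitem{favano} A.~Favano, M.~Ferrari, M.~Magarini, and L.~Barletta, ``A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints,'' arXiv:2111.13179, 2021.

\bibitem{mourtada} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.

\bibitem{li} L.~Li, S.~M. Moser, L.~Wang, and M.~Wigger, ``On the capacity of MIMO optical wireless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, 2020.

\bibitem{ze} R.~Zamir and U.~Erez, ``A Gaussian input is not too bad,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~6, 2004.

\bibitem{pz} T.~Philosof and R.~Zamir, ``The cost of uncorrelation and noncooperation in MIMO channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.

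\bibitem{sf} N.~Shulman and M.~Feder, ``The uniform distribution as a universal prior,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~6, 2004.

\bibitem{gkm} L.~Gavalakis, I.~Kontoyiannis, and M.~Madiman, ``The entropic doubling constant and robustness of Gaussian codebooks for additive-noise channels,'' arXiv:2403.07209, 2024.

\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge Univ. Press, 2014.

\bibitem{mw} M.~Meyer and M.~Woodroofe, ``On the degrees of freedom in shape-restricted regression,'' \emph{Ann. Statist.}, vol.~28, no.~4, 2000.

\bibitem{fgr} M.~Fradelizi, L.~Gavalakis, and M.~Rapaport, ``A dimensional improvement of the entropy power inequality under marginal assumptions,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025. Full version: arXiv:2501.10309.

\bibitem{bergmans} P.~P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.

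\bibitem{rs} C.~A. Rogers and G.~C. Shephard, ``Convex bodies associated with a given convex body,'' \emph{J. London Math. Soc.}, vol.~33, 1958.

\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{cf} G.~D. Chakerian and P.~Filliman, ``The measures of the projections of a cube,'' \emph{Studia Sci. Math. Hungar.}, vol.~21, 1986.

\bibitem{zf} R.~Zamir and M.~Feder, ``A generalization of the entropy power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~5, 1993.
\end{thebibliography}

\end{document}
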